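# Capacity and Synergy Trade-offs in Multi-Task Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A shared representation of limited capacity can be scored by its information about the whole label vector, or by the sum of its informations about the individual labels. The capacity–redundancy framework of Khan (2026) asserts that the first score never exceeds the second. This fails in general, and we determine by how much when each score is given its own optimal encoder. For $T$ conditionally independent labels with $q$ classes and a budget of $C\ge1$ bits, the worst-case ratio is
$$\Theta\Big(1+\frac TC\log\big(1+\sqrt{qC/T}\big)\Big),$$
which is $\Theta(1+\sqrt{T/C})$ for binary labels. The upper bound comes from a reverse form of the capacity–redundancy bound, whose constant we show to be optimal. We also construct binary tasks for which one bit of capacity buys almost one bit of joint information, yet buys only $T^{-\Omega(1/\log\log T)}$ bits about any 99% of the tasks. Neither effect occurs in the linear–Gaussian model.

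## 1 Introduction

Multi-task learning usually passes the input through one encoder and attaches a separate head for each task (Caruana, 1997). When the encoder can retain only a limited amount of information, the tasks compete for it. The benefit of sharing then depends on how much each retained bit says about the labels.

Khan (2026) studies this question through the budget $I(Z;X)\le C$. The starting point, Lemma 3.1 of that paper, is the sandwich
$$I(Z;Y)\;\le\;\sum_{t=1}^T I(Z;Y_t)\;\le\;I(Z;Y)+\mathrm{TC}(Y),\tag{1}$$
where $Y=(Y_1,\dots,Y_T)$ and TC is total correlation. The right half is correct and yields the capacity–redundancy (CR) inequality. The left half is false because of synergy: the parity of two independent fair labels says something about the pair and nothing about either one.

The parity example only shows that one encoder is badly chosen. An encoder that stores the first label has the same cost and the same joint information, with no synergy. The substantive question is whether synergy can always be removed in this way. If it could, the left half of (1) would hold between optimal values. Label noise turns out to prevent this, even when the noise is independent across tasks.

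Our contributions are as follows. (i) We prove a valid two-sided replacement for (1), in which the budget is shifted by half of the total label information, and show that one half is optimal (Theorem 3.1, Proposition 4.4). (ii) We determine the worst-case ratio of the two optimal values, up to absolute constants, simultaneously in $T$, $q$ and $C\ge1$ (Corollary 4.3). (iii) We show that the ratio is at most one in the linear–Gaussian model (Proposition S2.1). (iv) We construct tasks for which every balanced clustering loses almost all joint information, even if the clustering is chosen with full knowledge of the distribution (Theorem 5.1).

## 2 Related Work

**Multi-task information bottleneck.** The joint score is the information bottleneck objective (Tishby et al., 1999), and the summed score is an instance of its multivariate version (Friedman et al., 2001). The closest comparison we know is by Stiles and Wornell (2026). For Gaussian tasks, they study the excess loss incurred by using a single-target bottleneck in place of the multi-task one. We compare the two optimal informations for arbitrary distributions. Time sharing bounds their ratio by $\max\{1,H(X)/C\}$, and we know of no earlier bound that is independent of the input.

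**Strong data processing.** Building on Evans and Schulman (1999), Polyanskiy and Wu (2017) show that contraction coefficients are subadditive over conditionally independent channels. Those coefficients take a supremum over input distributions. Here the input distribution is fixed, and our examples show that subadditivity then fails by an unbounded factor. We use their comparison with erasure channels, in the $\chi^2$ form of Makur and Polyanskiy (2018).

**Synergy and secret sharing.** Partial information decomposition quantifies the synergy of a given tuple of variables (Williams and Beer, 2010). We ask how much synergy survives optimization of the encoder. Our examples are noisy secret-sharing schemes. Section 5 combines the scheme of Benaloh and Leichter (1988), probability amplification by formulas (Valiant, 1984), and erasure-robust frames (Fickus and Mixon, 2012).

**Conditioning on fresh samples.** Our upper bound appends resampled labels to an encoder. This device is related to the pinning arguments of Montanari (2008) and Raghavendra and Tan (2012).

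## 3 Capacity–Synergy Inequality

Logarithms are base two. Unless stated otherwise, $X$ is finite-valued and each label takes at most $q\ge2$ values. We assume that the labels are conditionally independent given $X$, as they are in Khan's Gaussian model. Some such assumption is needed. If $X$ and $Y_1$ are independent fair bits and $Y_2=X\oplus Y_1$, then no encoder predicts either label, although the pair determines $X$.

An *encoder* is any $Z$ for which $Y-X-Z$ is a Markov chain. For a partition $\mathcal P=\{S_1,\dots,S_K\}$ of the tasks, define
$$J(C)=\sup_{I(Z;X)\le C}I(Z;Y),\qquad F_{\mathcal P}(C)=\sup_{I(Z;X)\le C}\sum_{k}I(Z;Y_{S_k}).$$
These are the largest reductions in log-loss available with one joint head and with one head per cluster. Also let
$$\mathrm{TC}_{\mathcal P}=\sum_kH(Y_{S_k})-H(Y),\qquad A_{\mathcal P}=\sum_kI(X;Y_{S_k}).$$
The first quantity is Khan's inter-cluster total correlation. We omit $\mathcal P$ when every cluster is a single task. All proofs are in the Supplementary Material.

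**Theorem 3.1 (Shifted sandwich).** *For every partition and every $C\ge0$,*
$$F_{\mathcal P}(C)\;\le\;J(C)+\mathrm{TC}_{\mathcal P}\;\le\;F_{\mathcal P}\big(C+\tfrac12A_{\mathcal P}\big).\tag{2}$$

The left inequality is the valid half of (1). The right inequality says that separate heads can collect all the joint information, and all the redundancy, at a larger budget. The next lemma shows that the extra budget is small when separate heads use capacity inefficiently.

**Lemma 3.2 (Label information bound).** *Let $C>0$ and $\lambda=F_{\mathcal P}(C)/C$. Then*
$$A_{\mathcal P}\le\lambda C+2T\log(1+2\lambda q).$$

Combining the two statements removes the dependence on $A_{\mathcal P}$. Throughout the paper, write
$$g=\frac TC\log\Big(1+\sqrt{qC/T}\Big).$$

**Theorem 3.3 (Capacity–synergy inequality).** *With $C$ and $\lambda$ as in Lemma 3.2,*
$$J(C)+\mathrm{TC}_{\mathcal P}\le F_{\mathcal P}(C)\Big(1+\frac\lambda2+\frac TC\log(1+2\lambda q)\Big).\tag{3}$$
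*Moreover, $J(C)\le(\frac32+3g)\,F_{\mathcal P}(C)$.*

## 4 Consequences and Tightness

Khan's CR identity writes the residual coupling $\Delta=\mathrm{TC}(Y\mid Z)$ as $I(Z;Y)+\mathrm{TC}(Y)-\sum_tI(Z;Y_t)$. Inequality (3) therefore bounds the slack of the CR analysis at an optimal encoder.

**Corollary 4.1 (Residual coupling).** *Any encoder attaining $F(C)=\lambda C$ satisfies*
$$\Delta\le\tfrac12\lambda^2C+\lambda T\log(1+2\lambda q).$$

We next show that the last term of (3) is necessary at every efficiency $\lambda\le1$.

**Theorem 4.2 (Matching construction).** *There is an absolute constant $c>0$ with the following property. Let $T,q\ge2$, $C\ge1$ and $0<\lambda\le1$. Let $\mathcal P$ have no cluster larger than $\lceil T/2\rceil$. Then some task family satisfies*
$$\sum_kI(Z;Y_{S_k})\le\lambda\,I(Z;X)\quad\text{for every encoder }Z,$$
$$J(C)\ge c\,\min\{C,\ \lambda T\log(1+\lambda q)\}.$$

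In its simplest form, the construction splits the tasks into pairs and hides a secret bit $M$. Each pair has its own random pad $R$. One task displays $R$ and the other displays $R\oplus M$, each with probability about $T^{-1/2}$. With constant probability some pair displays both bits, so storing $M$ is useful to a joint head. Separate heads benefit only from information about the pads, and each pad is rarely displayed.

**Corollary 4.3 (Sharp synergy gap).** *For $T,q,C,\mathcal P$ as in Theorem 4.2, the supremum of $J(C)/F_{\mathcal P}(C)$ over task families with $J(C)>0$ is $\Theta(1+g)$, with absolute constants.*

| Regime | Order of the worst-case ratio |
|---|---|
| $q=2$ | $1+\sqrt{T/C}$ |
| $q\le T/C$ | $\sqrt{qT/C}$ |
| $q\ge(T/C)^2$ | $1+(T/C)\log q$ |

In particular, the ratio is unbounded already for two tasks. Its worst-case order is the same for $T$ separate heads as for two heads that each model a fixed half of the labels.

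**Proposition 4.4 (The shift is optimal).** *For every $\kappa<\frac12$ there are a task family and a budget $C$ with $J(C)>F(C+\kappa A)$.*

**When is there no gap?** If the labels are functions of $X$, revealing $Y$ with probability $\min\{1,C/H(Y)\}$ gives $F_{\mathcal P}(C)\ge J(C)$. Section S2 proves the same inequality in the linear–Gaussian model. Neither setting can therefore detect the gap.

## 5 Extension to Optimized Clusterings

Theorem 4.2 fixes the partition before the tasks. A clustering algorithm sees the tasks first, and could keep each pair together. We now give one task family that defeats all balanced clusterings at once.

**Theorem 5.1 (No balanced clustering retains the joint information).** *Fix $\delta\in(0,1)$. For every sufficiently large $T$ there are $T$ tasks and a fair bit $M$, determined by $X$, such that $I(M;Y)=1-o(1)$ and*
$$I(Z;Y_S)\le\epsilon_T\,I(Z;X)\quad\text{for every encoder $Z$ and every $S$ with }|S|\le(1-\delta)T.$$
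*The tasks can be chosen in either of two forms.*

*(a) Linear regression tasks $Y_t=w_t^\top X+\varepsilon_t$, with independent standard Gaussian noise and a centered sign vector $X$ of identity covariance. Here $\epsilon_T=T^{-(1-o(1))/\log\log T}$.*

*(b) Binary tasks with uniform marginals. Here $\epsilon_T=T^{-(1/3-o(1))/\log\log T}$.*

**Implications for clustered sharing.** The proof of Khan's clustering-gap decomposition (Theorem 5.3 there) contains the additional term
$$\sum_kI(Z_k;Y_{S_k})-I(Z_s;Y).$$
That proof removes the term by assuming that the global encoder $Z_s$ and the cluster encoders $Z_k$ all convert their entire budgets into label information.

In Theorem 5.1, the global encoder $Z_s=M$ does so up to $o(1)$. Now take any partition into clusters of size at most $(1-\delta)T$, and any cluster encoders of total capacity one. The omitted term is $-1+o(1)$, which is the size of the whole budget.

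Part (a) has the same population gradients of the squared loss as the Gaussian model with the same weights $w_t$. In that model, one side of every bipartition retains at least half of $J(C)$, by Proposition S2.1. Gradient similarity thus cannot certify that the omitted term is small.

## 6 Conclusion

Under a capacity budget, the optimal joint information can exceed the optimal sum of per-task informations by a factor of order $1+g$, and by no more. The corresponding additive cost in capacity is at most half of the total label information, and this fraction is optimal.

Two questions remain open. Our upper bounds hold for all $C>0$, but we prove tightness only for $C\ge1$. Also, for binary tasks at $C=1$, the worst-case loss of the *best* balanced bipartition is located only between $T^{\Omega(1/\log\log T)}$ and $O(\sqrt T)$.

# Supplementary Material

## S1 Notation and preliminaries

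Time sharing between encoders shows that $F_{\mathcal P}$ is concave. It is also nondecreasing and vanishes at zero. Hence, for $\lambda=F_{\mathcal P}(C)/C$,
$$F_{\mathcal P}(C')\le\lambda\max\{C,C'\}\quad\text{for all }C'\ge0.\tag{S1}$$
We repeatedly use that $I(X;V_1,\dots,V_j)\le\sum_iI(X;V_i)$ when the $V_i$ are conditionally independent given $X$.

The next lemma adapts the chain-rule proof of Shearer's inequality. Call $i$ a *pivot* of a space $\mathcal V$ of linear forms on $\mathbb F_2^d$ if some form in $\mathcal V$ has its last nonzero coefficient at position $i$.

**Lemma S1.1 (Pivot bound).** *Let $X$ be uniform on $\mathbb F_2^d$, and let $\mathcal V$ be a random space of linear forms, independent of $(X,Z)$. Let $W$ consist of $\mathcal V$ and the values of its forms at $X$. Then*
$$I(Z;W)\le\sum_i\Pr[i\text{ is a pivot}]\;I(Z;X_i\mid X_{<i}).$$

*Proof.* Fix $\mathcal V$ and choose a basis whose last nonzero positions are $i_1<\dots<i_r$. Let $v_1,\dots,v_r$ be its values at $X$. Both $v_{<j}$ and $v_j+X_{i_j}$ are functions of $X_{<i_j}$. Therefore
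$$I(Z;v_j\mid v_{<j})\le1-H(v_j\mid Z,X_{<i_j})=I(Z;X_{i_j}\mid X_{<i_j}).$$
Sum over $j$ and average over $\mathcal V$. ∎

A channel $W'$ *dominates* a channel $W$ if $I(Z;W(X))\le I(Z;W'(X))$ for every joint law of $(Z,X)$. This is the less-noisy order. By Theorem 1 of Makur and Polyanskiy (2018), it holds if and only if
$$\chi^2(QW\|PW)\le\chi^2(QW'\|PW')\quad\text{for all input laws }P,Q.$$
In a family of conditionally independent observations of $X$, replacing channels by dominating ones cannot decrease the information about $Z$. To see this, replace one channel at a time and condition on the other outputs.

**Lemma S1.2 (Two channel comparisons).**

*(i) The channel $x\mapsto\sqrt s\,x+\mathcal N(0,1)$ on $\{\pm1\}$ is dominated by the erasure channel that reveals $x$ with probability $\rho$, whenever $s(1+s)\le\rho\le1$.*

*(ii) If $|a(x)|\le a_0<1$, the channel that outputs a sign with mean $a(x)$ is dominated by $x\mapsto a(x)+\mathcal N(0,1-a_0^2)$.*

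*Proof.* (i) Let $f_\pm$ be the two output densities and let $p=P(+1)$. The erasure channel multiplies $\chi^2(Q\|P)$ by $\rho$, so the cases $p\in\{0,1\}$ are trivial. Otherwise the Gaussian channel multiplies it by
$$p(1-p)\int\frac{(f_+-f_-)^2}{pf_++(1-p)f_-}=1-\int\frac{f_+f_-}{pf_++(1-p)f_-}.$$
This is concave in $p$ and symmetric about $\frac12$. At $p=\frac12$ it equals $\mathbb E\tanh^2(\sqrt s\,G)\le s\,\mathbb EG^2=s(1+s)$, where $G$ is the output.

(ii) Let $d=\mathbb E_Qa-\mathbb E_Pa$. The binary channel has $\chi^2=d^2/(1-(\mathbb E_Pa)^2)$. By Cauchy–Schwarz, the Gaussian output $G$ has $\chi^2\ge d^2/\mathrm{Var}_P(G)$. Finally,
$$\mathrm{Var}_P(G)=1-a_0^2+\mathbb E_Pa^2-(\mathbb E_Pa)^2\le1-(\mathbb E_Pa)^2.\qquad∎$$

## S2 Gaussian Specialization

**Proposition S2.1 (No gap for Gaussian tasks).** *Let $X$ be Gaussian and $Y_t=w_t^\top X+\varepsilon_t$, with independent Gaussian noises of positive variance. Then $J(C)\le F_{\mathcal P}(C)$ for all $C$ and $\mathcal P$.*

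*Proof.* Rescale the labels to have unit noise variance, and write $\mathrm{Cov}(Y)=\sum_i\nu_iu_iu_i^\top$ with orthonormal $u_i$. We use the solution of the Gaussian information bottleneck (Chechik et al., 2005; Globerson and Tishby, 2004). It says that $J(C)$ is attained by a jointly Gaussian encoder with
$$\mathrm{Cov}(Y\mid Z)=\sum_i\min\{\nu_i,\beta\}\,u_iu_i^\top$$
for some level $\beta>1$. Thus $2J(C)=\sum_{i:\nu_i>\beta}\log(\nu_i/\beta)$.

Fix a cluster $S$ and let $u_{i,S}$ be the restriction of $u_i$ to $S$. By the Cauchy–Binet formula,
$$\phi(x)=\log\det\sum_i2^{x_i}u_{i,S}u_{i,S}^\top$$
is a log-sum-exp of linear functions, so it is convex. Put $x_i=\log\nu_i$ and $x_i'=\log\min\{\nu_i,\beta\}$. Since $\mathrm{Cov}(Y_S\mid Z)\preceq\beta I$, every $i$ with $\nu_i>\beta$ satisfies
$$\partial_i\phi(x')=\beta\,u_{i,S}^\top\mathrm{Cov}(Y_S\mid Z)^{-1}u_{i,S}\ge\|u_{i,S}\|^2.$$
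Convexity now gives
$$2I(Z;Y_S)=\phi(x)-\phi(x')\ge\sum_{i:\nu_i>\beta}\|u_{i,S}\|^2\log(\nu_i/\beta).$$
Summing over the clusters completes the proof. ∎

## S3 Proofs for Section 3

### S3.1 Proof of Theorem 3.1

Write $V_k=Y_{S_k}$ and fix an encoder with $I(Z;X)\le C$. For any ordering of the clusters, the chain rule gives
$$I(Z;Y)+\mathrm{TC}_{\mathcal P}=\sum_kH(V_k)-H(Y\mid Z)=\sum_kI(Z,V_{<k};V_k).\tag{S2}$$
The right side is at least $\sum_kI(Z;V_k)$, which proves the left inequality.

Let $V'$ be a fresh copy of all the labels, conditionally independent of $(Z,Y)$ given $X$. By conditional independence of the clusters, $(Z,V'_{<k},V_k)$ has the same law as $(Z,V_{<k},V_k)$.

Order the clusters by independent uniform times in $[0,1]$. Given that cluster $k$ has time $u$, its predecessors are distributed as $Q_u\setminus\{k\}$, where $Q_u$ contains each index independently with probability $u$. Averaging (S2) yields
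$$I(Z;Y)+\mathrm{TC}_{\mathcal P}=\int_0^1\mathbb E\sum_kI(Z,V'_{Q_u\setminus\{k\}};V_k)\,du\le\int_0^1\mathbb E\sum_kI(Z,V'_{Q_u};V_k)\,du.$$
For each fixed $Q$, the pair $(Z,V'_Q)$ is an encoder of capacity at most $C+\sum_{k\in Q}I(X;V_k)$. The average of this capacity bound is $C+A_{\mathcal P}/2$. Concavity of $F_{\mathcal P}$ finishes the proof. ∎

### S3.2 Proof of Lemma 3.2

If $\lambda=0$, then (S1) applied to $Z=X$ gives $A_{\mathcal P}=0$. Otherwise put $n=\lfloor1/(2\lambda)\rfloor$, and let $Z$ consist of $n$ fresh conditionally independent copies of $Y$. Then $I(Z;X)\le nA_{\mathcal P}$.

We use the standard analysis of the add-one estimator. Fix a task $t$ and let $p$ be the law of $Y_t$ given $X$. Let $N_y$ count the value $y$ among the $n$ copies of this label, and set $\hat p(y)=(N_y+1)/(n+q)$. The binomial distribution satisfies
$$\mathbb E\Big[\frac1{N_y+1}\,\Big|\,X\Big]\le\frac1{(n+1)p(y)}.$$
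Since $\hat p$ is a function of $Z$, Jensen's inequality gives
$$I(X;Y_t\mid Z)\le\mathbb E\,\mathrm{KL}(p\|\hat p)\le\log\mathbb E\sum_y\frac{p(y)^2}{\hat p(y)}\le\log\frac{n+q}{n+1}\le\log(1+2\lambda q).$$
The labels are conditionally independent given $(X,Z)$, so
$$A_{\mathcal P}-\sum_kI(Z;Y_{S_k})=\sum_kI(X;Y_{S_k}\mid Z)\le T\log(1+2\lambda q).$$
By (S1), $\sum_kI(Z;Y_{S_k})\le\max\{\lambda C,A_{\mathcal P}/2\}$. The claim follows in either case. ∎

### S3.3 Proof of Theorem 3.3

Theorem 3.1 and (S1) give $J(C)+\mathrm{TC}_{\mathcal P}\le\lambda(C+A_{\mathcal P}/2)$. Lemma 3.2 then gives (3).

Data processing gives $J(C)\le C$. This proves the second claim when $\lambda\ge1$ or $\lambda\ge1/g$. Otherwise put $x=\sqrt{qC/T}$. Since $\log(1+x)\ge\min\{x,1\}$,
$$\lambda q\le\frac qg=\frac{x^2}{\log(1+x)}\le\max\{x,x^2\}.$$
Hence $1+2\lambda q\le(1+x)^3$, and the factor in (3) is at most $\frac32+3g$. ∎

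## S4 Proofs for Section 4

### S4.1 Proof of Theorem 4.2

**Parameters.** We choose integers $N,n\ge1$ and a probability $\theta$.

- If $\lambda(q-1)\le2$, take $N=q-1$, $n=1$ and $\theta=\lambda N/2$.
- Otherwise take $N=\lceil2/\lambda\rceil\le q-1$, $n=\lfloor\log(1+(q-1)/N)\rfloor$ and $\theta=1$.

In the first case $\theta n\ge\lambda q/4$. In the second, $N\le3/\lambda$ and so $n\ge\frac12\log(1+\lambda q/6)$. In both cases,
$$1+N(2^n-1)\le q,\qquad\frac\lambda3\le\frac\theta N\le\frac\lambda2,\qquad\theta n\ge\frac1{12}\log(1+\lambda q).\tag{S3}$$

**Tasks.** Number the tasks so that the clusters are intervals. For $t\le\lfloor T/2\rfloor$, pair task $t$ with task $t+\lceil T/2\rceil$. Paired tasks lie in different clusters. An unpaired task gets a constant label.

Let $m=\lfloor C\rfloor$. The input consists of independent uniform bits: a secret $M\in\mathbb F_2^m$, followed by $Nn$ pad bits $R_e$ for each pair. A *design* specifies, for each paired task $t$:

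- a partition of its pair's pads into $N$ blocks of size $n$;
- a vector $a_{t,e}\in\mathbb F_2^m$ and a bit $b_{t,e}$ for each of these pads.

To generate $Y_t$, choose a uniform block $i$ and toss a coin with success probability $\theta$. Form the word
$$\big(R_e+\langle a_{t,e},M\rangle+b_{t,e}\big)_{e\in\text{block }i}.$$
If the coin succeeds and the word is nonzero, display $i$ and the word. Otherwise output a blank. The labels are conditionally independent, and by (S3) each takes at most $q$ values.

**Upper bound for the clusters.** Fix any design and any cluster. Its labels are determined by the blocks whose coins succeed and by the forms $R_e+\langle a_{t,e},M\rangle$ on those blocks. No two tasks in the cluster share a pad. The pivots are therefore exactly the pads in those blocks.

Each pad belongs to two tasks, and each of them selects it with probability $\theta/N$. Summing Lemma S1.1 over the clusters gives
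$$\sum_kI(Z;Y_{S_k})\le\frac{2\theta}N\,I(Z;X)\le\lambda\,I(Z;X).$$

**Lower bound for the joint label.** Choose the design uniformly at random. Let $D$ be the number of pads displayed by both tasks $t,t'$ of their pair. Each such pad reveals $\langle a_{t,e}+a_{t',e},M\rangle$. For a fixed design, $I(M;Y)$ is at least the expected rank of these equations.

The offsets $b_{t,e}$ make the bits of all words independent and uniform. These bits are also independent of the vectors $a_{t,e}$, the blocks and the coins. Hence, given which pads are displayed, the $D$ coefficient vectors are independent and uniform. Each of the first $\min\{D,m\}$ of them raises the rank with probability at least $\frac12$. Some design therefore satisfies
$$J(C)\ge I(M;Y)\ge\tfrac12\,\mathbb E\min\{D,m\}.\tag{S4}$$

A paired label is nonblank with probability $p=\theta(1-2^{-n})\ge\theta/2$, independently of the blocks. The overlap of the two blocks chosen in a pair is hypergeometric, with mean $h=n/N$ and variance at most $h$. Different pairs contribute independently to $D$. Thus
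$$\mu:=\mathbb ED=\lfloor T/2\rfloor p^2h,\qquad\mathbb ED^2\le\mu^2+\mu(1+h).$$
If $n=1$ then $h\le1$, and if $\theta=1$ then $h\le4\mu$. In both cases $\mathbb ED^2\le5\mu^2+2\mu$. By Cauchy–Schwarz,
$$\mathbb E\min\{D,m\}\ge\mathbb E\frac{mD}{m+D}\ge\frac{m\mu^2}{m\mu+\mathbb ED^2}\ge\frac{m\mu}{3m+5\mu}\ge\frac18\min\{m,\mu\}.$$
Finally $m\ge C/2$, and (S3) gives
$$\mu\ge\frac T{12}\cdot\frac\theta N\cdot\theta n\ge\frac{\lambda T\log(1+\lambda q)}{432}.$$
Substituting into (S4) proves the theorem. ∎

### S4.2 Proof of Corollary 4.3

The upper bound is Theorem 3.3. If $g\le1$, one noiseless fair binary label together with $T-1$ constant labels has ratio one, which suffices.

If $g>1$, apply Theorem 4.2 with $\lambda=1/g$. For $x=\sqrt{qC/T}$ we have $\lambda q=x^2/\log(1+x)\ge x\ln2$. Concavity of the logarithm gives
$$\lambda T\log(1+\lambda q)\ge(\ln2)\,\frac{T\log(1+x)}g=C\ln2.$$
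Hence $J(C)\ge cC\ln2$, while $F_{\mathcal P}(C)\le C/g$. ∎

### S4.3 Proof of Proposition 4.4

Fix $T\ge3$ and let $N$ be large. Put
$$D=TN^{T-1}-\big(N^T-(N-1)^T\big)=(1+o(1))\binom T2N^{T-2}.$$
The input consists of a uniform secret $M\in\mathbb F_2^D$ and independent uniform pad bits $R_e$, indexed by $e\in[N]^T$. Task $t$ chooses a uniform $i\in[N]$. It displays $i$ and the bits $R_e+\langle a_{t,e},M\rangle$ for all $e$ with $e_t=i$. Then $A\le TN^{T-1}$, and Lemma S1.1 gives $F(C')\le(T/N)C'$ for all $C'$.

Whatever indices are chosen, the labels display $TN^{T-1}$ bits involving $N^T-(N-1)^T$ distinct pads. Subtracting the first occurrence of each pad from its other occurrences leaves $D$ linear equations in $M$.

For uniformly random $a_{t,e}$, their coefficient matrix is a uniform $D\times D$ matrix. Its kernel has expected size at most $2$, so its expected rank is at least $D-1$. Some choice of the $a_{t,e}$ therefore has $J(D)\ge D-1$.

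If $J(D)\le F(D+\kappa A)$ held for all these families, we would have
$$D-1\le\frac TN\big(D+\kappa TN^{T-1}\big).$$
Letting $N\to\infty$ gives $\binom T2\le\kappa T^2$. This fails for large $T$ when $\kappa<\frac12$. ∎

## S5 Proof of Theorem 5.1

We first build an input whose secret becomes decodable at a sharp signal-to-noise threshold. We then spread it over the tasks so that deleting any $\delta$-fraction of them drops the signal below that threshold.

### S5.1 A sharp threshold

Fix integers $B\ge3$ and $L\ge1$. Start with $B^2$ roots of height $L$, all carrying the same uniform sign $M$. Each node of positive height is *split* $B$ times. If the node has value $v$, each split draws a fresh uniform sign $R$, called a pad, and creates two children with values $R$ and $vR$.

Let $X\in\{\pm1\}^n$ list the leaf values, so $n=B^2(2B)^L$. The leaves determine $M$ and all the pads, and conversely. Distinct leaves are distinct nonconstant monomials in these independent signs. Hence $\mathbb EX=0$ and $\mathbb EXX^\top=I$.

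Write $G(s)=\sqrt s\,X+\mathcal N(0,I_n)$.

**Lemma S5.1 (Threshold).**

*(i) If $s\ge1/(B-2)$, then $M$ can be decoded from $G(s)$ with error probability at most $1/B$.*

*(ii) Let $0<\vartheta<1$ satisfy $\vartheta^{2^L}\le B^{-2}$. If $s(1+s)\le\vartheta/B$, then $I(Z;G(s))\le\frac2BI(Z;X)$ for every encoder $Z$.*

*Proof.* (i) Condition on $X$. Each leaf value has the unbiased estimate $G_i(s)/\sqrt s$, of variance at most $B-2$.

Suppose the children of a node have independent unbiased estimates with this variance bound. For each split, the product of the two estimates is unbiased for the node's value and has variance at most $(B-1)^2-1=B(B-2)$. The average over the $B$ splits again has variance at most $B-2$.

Averaging over the $B^2$ roots gives an unbiased estimate of $M$ with variance at most $1/B$. Chebyshev's inequality proves (i).

(ii) By Lemma S1.2(i), we may replace $G(s)$ by an observation that reveals each leaf independently with probability $\vartheta/B$.

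Call a leaf *recoverable* if it is revealed. Call an internal node recoverable if both children of one of its splits are. Let $x_j$ be the probability that a node of height $j$ is recoverable. A union bound gives $x_j\le Bx_{j-1}^2$, so
$$x_j\le\vartheta^{2^j}/B.\tag{S5}$$

Now write the signs additively over $\mathbb F_2$. Order the independent variables with $M$ first, followed by the pads in order of decreasing height. Let $\ell$ be the sum of some set of revealed leaves.

For each node $v$, the part of this sum below $v$ equals $c(v)$ times the value of $v$, plus a combination of pads drawn at or below $v$. Here $c(v)\in\mathbb F_2$, and for a leaf it indicates membership in the set. Consider a split of $v$ with pad $R$, first child $v'$ and second child $v''$. The coefficient of $R$ in $\ell$ is $c(v')+c(v'')$. Also, $c(v)$ is the sum of $c(v'')$ over the splits of $v$.

We claim that if $c(v)=1$ and $\ell$ involves no pad drawn at or below $v$, then $v$ is recoverable. This is clear for a leaf. For an internal node, some split has $c(v'')=1$. Its pad is absent from $\ell$, so $c(v')=1$ as well. Both children are recoverable by induction, which proves the claim.

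If a pad is the last variable of $\ell$, one child of its split has coefficient one. That child is recoverable by the claim. By (S5), each pad is therefore a pivot with probability at most $2/B$.

If $M$ is the last variable of $\ell$, some root has coefficient one and is recoverable. This has probability at most $B^2x_L\le1/B$. Lemma S1.1 completes the proof. ∎

### S5.2 Spreading the signal over the tasks

The next statement is a standard property of random subspaces.

**Lemma S5.2 (Robust frame).** *For each $\gamma\in(0,1)$ there are $\kappa>1$ and $\alpha\in(0,1)$ with the following property. Whenever $m\ge\kappa n$, some $U\in\mathbb R^{m\times n}$ satisfies $U^\top U=I$ and*
$$U^\top\mathrm{diag}(f)\,U\preceq\alpha I\quad\text{for all }f\in[0,1]^m\text{ with }\sum_if_i\le(1-\gamma)m.$$

*Proof.* Let $\|y\|_*^2$ be the maximum of $\sum_if_iy_i^2$ over these $f$. This defines a norm bounded by the Euclidean norm. For a standard Gaussian vector $\xi$ and any $a>0$,
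$$\mathbb E\|\xi\|_*^2\le(1-\gamma)ma+\sum_i\mathbb E(\xi_i^2-a)_+=m\big(1+(1-\gamma)a-\mathbb E\min\{\xi_1^2,a\}\big).$$
Since $\mathbb E\min\{\xi_1^2,a\}/a\to1$ as $a\to0$, we get $\mathbb E\|\xi\|_*\le\rho\sqrt m$ for some $\rho=\rho(\gamma)<1$.

For an $m\times n$ standard Gaussian matrix $\Gamma$, the Chevet–Gordon inequalities (Gordon, 1985; Davidson and Szarek, 2001) give
$$\mathbb E\max_{\|x\|_2=1}\|\Gamma x\|_*\le\mathbb E\|\xi\|_*+\sqrt n,\qquad\mathbb E\min_{\|x\|_2=1}\|\Gamma x\|_2\ge\sqrt m-\sqrt n.$$
Choose $\kappa>1$ so large that
$$\sqrt\alpha:=\frac{\rho+\kappa^{-1/2}}{1-\kappa^{-1/2}}<1.$$
Then, for some $\Gamma$ of full rank, the maximum is at most $\sqrt\alpha$ times the minimum. Let the columns of $U$ be an orthonormal basis of its range. ∎

### S5.3 Completing the proof

Take $\kappa$ and $\alpha$ from Lemma S5.2 with $\gamma=\delta/2$. Fix $\zeta>0$ and $\vartheta$ with $\alpha(1+\zeta)<\vartheta<1$. For large $B$, let $L$ be the least integer with $\vartheta^{2^L}\le B^{-2}$, and put $s=(1+\zeta)/(B-2)$. Then $L=\log\log B+O_\delta(1)$, so
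$$\log n=(1+o(1))\log B\cdot\log\log B.\tag{S6}$$

We use the following simulation. If $W^\top W\preceq s'I$, then $WX+\mathcal N(0,I)$ can be generated from $G(s')$. Multiply $G(s')$ by $W/\sqrt{s'}$ and add independent Gaussian noise of covariance $I-WW^\top/s'$.

**Regression tasks.** Let $B$ be the largest integer for which $\kappa n\le T$. Take $U$ from Lemma S5.2 with $m=T$, and set
$$Y=\sqrt s\,UX+\mathcal N(0,I_T).$$
The vector $U^\top Y$ is a copy of $G(s)$. Lemma S5.1(i) and Fano's inequality give $I(M;Y)=1-o(1)$.

If $|S|\le(1-\delta)T$, then $Y_S$ can be simulated from $G(\alpha s)$. For large $B$ we have $\alpha s(1+\alpha s)\le\vartheta/B$. Lemma S5.1(ii) therefore gives the required bound with $\epsilon_T=2/B$. By (S6), $\log B=(1+o(1))\log T/\log\log T$. This proves (a).

**Binary tasks.** Put $m=\lceil\kappa n\rceil$, and let $B$ be the largest integer for which $2m^3\log m\le T$. Then $r=\lfloor T/m\rfloor\ge m^2\log m$. Take $U\in\mathbb R^{m\times n}$ from Lemma S5.2.

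For each row $i$ of $U$, create $r$ conditionally independent signs $Y_{i,1},\dots,Y_{i,r}$ with mean
$$a_i(X)=\sqrt{s/r}\,(UX)_i.$$
For large $B$ we have $\sum_ia_i(X)^2=sn/r\le a_0^2$, where $a_0^2:=n/r=o(1)$. The remaining tasks, fewer than $m$ in number, are independent fair coins. All labels have uniform marginals because $\mathbb EX=0$.

Suppose $|S|\le(1-\delta)T$, and let $f_i$ be the fraction of the copies of row $i$ that lie in $S$. For large $T$ we have $\sum_if_i\le(1-\delta/2)m$. By Lemma S1.2(ii), $Y_S$ is dominated by an observation $WX+\mathcal N(0,I)$ with
$$W^\top W=\frac s{1-a_0^2}\,U^\top\mathrm{diag}(f)\,U\preceq s'I,\qquad s'=\frac{\alpha s}{1-a_0^2}.$$
Again $s'(1+s')\le\vartheta/B$ for large $B$. The simulation and Lemma S5.1(ii) give $I(Z;Y_S)\le\frac2BI(Z;X)$. By (S6), $\log B=(\frac13+o(1))\log T/\log\log T$.

It remains to decode $M$ from all the labels. We use the mean central limit theorem (Goldstein, 2010). For independent identically distributed centered variables $\xi_j$ of variance $\sigma^2>0$, it gives the Wasserstein bound
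$$W_1\Big(r^{-1/2}\sum_{j\le r}\xi_j,\ \mathcal N(0,\sigma^2)\Big)\le\frac{\mathbb E|\xi_1|^3}{\sigma^2\sqrt r}.$$
Condition on $X$ and let $\bar Y_i=r^{-1/2}\sum_jY_{i,j}$. The centered labels are bounded by $2$ and have variance $1-a_i^2$. Changing a Gaussian variance from $1-a_i^2$ to $1$ costs at most $a_i^2$ in $W_1$. Hence
$$W_1\big(\bar Y_i,\ \mathcal N(\sqrt s\,(UX)_i,1)\big)\le2/\sqrt r+a_i^2.$$

Add independent $\mathcal N(0,\zeta)$ noise to each $\bar Y_i$. This turns a $W_1$ bound $w$ into a total variation bound $w/\sqrt\zeta$. The coordinates are conditionally independent, so the resulting vector is within total variation
$$\frac{2m/\sqrt r+a_0^2}{\sqrt\zeta}=o(1)$$
of $\sqrt s\,UX+\mathcal N(0,(1+\zeta)I_m)$, uniformly in $X$.

Multiplying the latter vector by $U^\top/\sqrt{1+\zeta}$ produces $G(1/(B-2))$. Lemma S5.1(i) therefore decodes $M$ from $Y$ with error probability $o(1)$. Fano's inequality gives $I(M;Y)=1-o(1)$, which proves (b). ∎
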